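# Turning by Forgetting: The Exact Rotation Limit of Delta-Rule Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ParallelFlow framework of Muça Cirone and Salvi [1], a chunk of tokens acts on the incoming state through one matrix, the flow of a linear controlled differential equation. For the delta rule the increments of the driver are symmetric and negative semidefinite, so no single step rotates the state. An ordered product of steps can. We ask how far it can rotate while forgetting little, and we give the exact answer. If a flow on $\mathbb R^d$ has smallest singular value $e^{-\gamma}$ and its polar factor rotates by $\theta>0$, then

$$\sum_{j=0}^{d-1}\arctan\frac{\gamma}{\theta+2\pi j}\ \ge\ \frac\pi2 .$$

This holds for every rank and length, and a single uniformly rotating key attains it in every dimension. For chunks of length $L$ we find a phase transition at $\gamma\log\min(d,L)=\pi^2$, whatever the rank. Below it every flow is close to the identity. Above it an ordinary DeltaNet chunk can flip the sign of a direction. We also show that the fraction of directions that can be flipped is of order $e^{-\pi^2/\gamma}$.

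## 1 Introduction

### 1.1 Delta-rule chunks as flows

DeltaNet [2, 3] updates a matrix-valued state by

$$\mathbf S_\ell=\mathbf S_{\ell-1}(I-\beta_\ell k_\ell k_\ell^\top)+\beta_\ell v_\ell k_\ell^\top,\qquad \|k_\ell\|=1,\quad 0\le\beta_\ell<1 .$$

In [1] this recurrence and its rank-$R$ extensions are treated as discretizations of $d\mathbf S_t=\mathbf S_t\,d\omega_t+d\xi_t$. Over a chunk, the incoming state is multiplied by a flow $P$, which is a series of iterated integrals of $\omega$.

The first-level approximation $\exp(\omega_1-\omega_0)$ of a delta-rule flow is positive definite. Any rotation in $P$ therefore comes from the order of the tokens. Every token also erases something, which suggests our question:

> How much must a delta-rule flow forget in order to rotate the state by a given angle, and does a higher rank lower that cost?

### 1.2 Rotations from symmetric factors

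Work on state tracking [4, 5] obtains sign changes and rotations by allowing $\beta_\ell$ up to $2$. We keep the usual range, so that all factors are positive definite.

Ballantine [6] proved that every real matrix of positive determinant is a product of five positive definite matrices. Abdelgalil and Georgiou [7, 8] interpret such rotations as a holonomy of optimal transport, and construct them one plane at a time. After rescaling the factors, these results show that some multiple $e^{-\gamma}O$ of each rotation $O$ is a flow. They do not give the least $\gamma$.

The closest quantitative work we know is by Berestovskii and Zubareva [9]. For $d=2$ they describe the matrices reachable with positive semidefinite controls through the sub-Riemannian distance on $SL(2,\mathbb C)$. We claim no novelty in that dimension, where a half turn costs $\gamma=\sqrt3\,\pi$. We know of no earlier sharp result for $d\ge3$. It turns out that planar constructions are far from optimal there, since the cost tends to zero as $d$ grows.

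Products of projections also turn vectors, and their numerical ranges are described in [10]. That problem measures the loss of one chosen vector, whereas we require every direction to survive.

### 1.3 Causal masks and logarithms

Triangular truncation of $L\times L$ matrices has norm of order $\log L$ [11], and the sign multiplier has an exactly known norm [12]. Gohberg and Krein [13] bound one Hermitian component of a Volterra operator by a harmonic sum of the eigenvalues of the other. The same logarithm appears in convergence rates for Kaczmarz methods [14]. These results concern a linear map, and they govern the second-order term of the flow. Our main theorem concerns the full nonlinear product and has a different proof.

### 1.4 Contributions

- **An exact law** (Theorem 3.1). We determine the least forgetting for every angle and every dimension. For angles below $\pi$, every optimal driver has rank at most one.
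- **A phase transition** (Theorem 3.4). For chunks of length $L$ the threshold is $\gamma\log\min(d,L)=\pi^2$, uniformly in the rank.
- **A count of directions** (Theorem 3.5). At most a constant times $d\,e^{-\pi^2/\gamma}$ directions can move substantially, and this order is attained.

| Setting | Least forgetting for a half turn |
|---|---|
| One plane | $\sqrt3\,\pi$ |
| Dimension $d$, any rank and length | the root $\gamma_d$ of $\sum_{j<d}\arctan\frac{\gamma}{(2j+1)\pi}=\frac\pi2$ |
| Dimension $d$, length $L$, any rank | $(\pi^2+o(1))/\log\min(d,L)$ |

*Table 1: The cost of rotation by $\pi$.*

## 2 Dissipative drivers and their flows

For a square matrix write $\operatorname{Re}Z=(Z+Z^*)/2$, $\operatorname{Im}Z=(Z-Z^*)/2i$ and $|Z|=(Z^*Z)^{1/2}$. Matrix norms are operator norms. Our bounds on rotation hold over $\mathbb C$, and our constructions are real.

A driver is *dissipative* if $d\omega_t=-H_t\,dt$ with $H$ integrable on $[0,1]$ and $H_t\succeq0$. The rank-$R$ delta rule has $H_t=\sum_{i\le R}\beta_{t,i}k_{t,i}k_{t,i}^\top$ with $\beta_{t,i}\ge0$. By a *flow* we mean the endpoint $P=P_1$ of

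$$\dot P_t=-P_tH_t,\qquad P_0=I .$$

A *chunk* of length $L$ and rank $R$ is a product

$$P=T_1\cdots T_L,\qquad 0\prec T_\ell\preceq I,\qquad \operatorname{rank}(I-T_\ell)\le R .$$

It is the flow of the step function with values $-L\log T_\ell$. This covers DeltaNet steps, exact exponential steps, and diagonal gates with entries in $(0,1]$, each counted as one factor. It does not cover the general non-symmetric drivers $\mathbf A_t\mathbf B_t^\top$ that [1] also allows, which can rotate without forgetting.

Let $P=O|P|$ be the polar decomposition. The *forgetting* and the *rotation* of $P$ are

$$\gamma(P)=\log\|P^{-1}\|,\qquad \theta(P)=\max\{|\arg\zeta|:\zeta\text{ an eigenvalue of }O\}\in[0,\pi].$$

Thus every row of the incoming state keeps at least a fraction $e^{-\gamma(P)}$ of its norm. Flows are contractions, so $\|P-I\|\le\gamma(P)+\theta(P)$.

**Proposition 2.1.** *Let $\gamma\ge0$.*

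1. *Along a flow, $\gamma(P_t)$ is nondecreasing, and $\int_0^1\operatorname{tr}H_t\,dt\le d\,\gamma(P)$.*
2. *The flows with $\gamma(P)\le\gamma$ form a compact set.*
3. *If $P=O|P|$ is such a flow, its driver can be prolonged to one with flow $e^{-\gamma}O$.*

The proof is in Appendix A.1.

## 3 Rotation against forgetting

### 3.1 The exact law

For $\gamma\ge0$ and $\theta>0$ put

$$F_d(\gamma,\theta)=\sum_{j=0}^{d-1}\arctan\frac{\gamma}{\theta+2\pi j}.$$

This function increases in $\gamma$ and decreases in $\theta$.

**Theorem 3.1 (Rotation law).** *Let $d\ge2$.*

1. *Every flow in dimension $d$ with $\theta(P)>0$ satisfies $F_d(\gamma(P),\theta(P))\ge\pi/2$.*
2. *Suppose $\theta\in(0,\pi]$ and $F_d(\gamma,\theta)=\pi/2$. There are $k\in\mathbb R^d$ and a real skew-symmetric $\Omega$ such that*
$$H_t=k_tk_t^\top,\qquad k_t=e^{t\Omega}k,$$
*has flow $e^{-\gamma}O$, where $O$ is orthogonal with rotation $\theta$.*
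3. *If equality holds in part 1 and $\theta(P)<\pi$, then $\operatorname{rank}H_t\le1$ almost everywhere.*

Parts 1 and 3 are proved in Appendix A.2, and part 2 in Appendix A.3. The main observation is that the Lagrange multiplier of an optimal driver is a matrix whose imaginary part has rank one. The endpoint condition confines the reciprocals of its non-real eigenvalues to an arithmetic progression. The phase of its determinant then gives the inequality.

For $d=2$ the law reads $\gamma^2\ge\theta(\theta+2\pi)$. In general, let $h_n=1+\frac12+\dots+\frac1n$. Separating the term $j=0$ shows that $\gamma(P)\le\gamma$ implies

$$\theta(P)\le\gamma\tan\frac{\gamma\,h_{d-1}}{2\pi}\qquad\text{whenever }\gamma\,h_{d-1}<\pi^2. \tag{1}$$

The cost $\gamma_d$ of a half turn solves $F_d(\gamma_d,\pi)=\pi/2$, so

$$\gamma_d=\frac{\pi^2}{\log d+\mathcal O(1)} .$$

The corresponding flow has the eigenvalue $-e^{-\gamma_d}$, which tends to $-1$.

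### 3.2 Finite chunks and a phase transition

The rotating key has an exact discrete counterpart. Define

$$F_{d,L}(\gamma,\theta)=\sum_{j=0}^{d-1}\arctan\Big(\tanh\frac{\gamma}{2L}\,\cot\frac{\theta+2\pi j}{2L}\Big).$$

**Proposition 3.2.** *Let $d\ge2$, $L\ge2d$, $\theta\in(0,\pi]$ and $F_{d,L}(\gamma,\theta)=\pi/2$. There are a real orthogonal $Q$ and a unit vector $k$ such that, with $k_\ell=Q^\ell k$ and $\beta=1-e^{-\gamma d/L}$,*

$$(I-\beta k_1k_1^\top)\cdots(I-\beta k_Lk_L^\top)=e^{-\gamma}O,$$

*where $O$ is orthogonal and has the eigenvalue $e^{-i\theta}$.*

A chunk of rank $R$ can act on $LR$ dimensions, so one might hope to trade length for rank. The next bound limits this trade.

**Theorem 3.3.** *Let $P$ be a chunk of length $L$, of any rank and in any dimension. If $\gamma(P)\le\gamma\le1$ and $\gamma(4+\log L)<\pi^2$, then*

$$\theta(P)\le\gamma\tan\frac{\gamma(4+\log L)}{2\pi}.$$

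Let $\theta^\star(d,L,R,\gamma)$ be the supremum of $\theta(P)$ over real chunks in dimension $d$, of length $L$ and rank $R$, with $\gamma(P)\le\gamma$.

**Theorem 3.4 (Phase transition).** *Let $n=\min(d,L)\to\infty$ and $\gamma\log n\to c\in(0,\infty)$, with $R\ge1$ varying arbitrarily.*

1. *If $c<\pi^2$, then $\theta^\star/\gamma\to\tan(c/2\pi)$. In particular $\|P-I\|\to0$ uniformly over these chunks.*
2. *If $c>\pi^2$, then eventually $\theta^\star=\pi$, and one of these chunks has rank one and an eigenvalue in $(-1,-e^{-\gamma}]$.*

These three results are proved in Appendices A.3 to A.5.

### 3.3 How many directions can turn

A cheap half turn spreads its forgetting over many dimensions and flips few of them. The following theorem shows that this cannot be avoided.

**Theorem 3.5.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. If $0<\gamma\le1$ and $P$ is a flow in dimension $d$ with $\gamma(P)\le\gamma$, then at most*

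$$C_\varepsilon\,d\,e^{-\pi^2/\gamma}$$

*singular values of $P-I$ exceed $\varepsilon$. Conversely, some real driver of rank at most one has $\gamma(P)\le\gamma$ and at least $\lfloor d\,e^{-\pi^2/\gamma}\rfloor$ orthogonal eigenvectors with eigenvalues in $(-1,-e^{-\gamma}]$.*

See Appendix A.6.

### 3.4 The second level of the log-signature

The log-ODE method suggested in [1] first corrects the increment $\omega_1-\omega_0$ by the Lévy area

$$\mathcal A=\frac12\iint_{0<s<t<1}[H_s,H_t]\,ds\,dt .$$

**Corollary 3.6.** *Every dissipative driver in dimension $d\ge2$ satisfies*

$$\|\mathcal A\|\le\frac{h_{d-1}}{2\pi}\,\|\omega_1-\omega_0\|^2 .$$

*The constant is optimal, even among real rank-one drivers.*

This is the small-$\gamma$ limit of Theorem 3.1 (Appendix A.7), and it is where our law meets the linear theory of [13].

## 4 Numerics

Table 2 lists rounded roots of $F_d(\gamma,\pi)=\pi/2$. We ran no training experiments.

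| $d$ | 2 | 3 | 4 | 128 | 1024 |
|---|---|---|---|---|---|
| $\gamma_d$ | 5.44 | 4.06 | 3.50 | 1.48 | 1.12 |
| $e^{-\gamma_d}$ | 0.0043 | 0.017 | 0.030 | 0.23 | 0.33 |

*Table 2: The cost of a half turn and the fraction of the state's norm that survives it.*

At head dimension $128$ the optimal driver retains about fifty times more than the best planar one. The convergence to $1$ is slow, so a half turn remains expensive at practical sizes.

## 5 Conclusions and Future Directions

We determined exactly how far a delta-rule flow can rotate for a given amount of forgetting. Dimension and length lower the cost logarithmically. Rank does not lower it in continuous time, and does not change its leading order at finite length. Three questions remain open:

- **Finite length.** What is $\theta^\star(d,L,R,\gamma)$ exactly, and how does it behave at $c=\pi^2$?
- **Several angles.** For which orthogonal $O$ is $e^{-\gamma}O$ a flow? Theorem 3.1 settles only the range of the largest angle.
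- **Learned keys.** The optimal keys are a fixed vector under a rotary position encoding [15]. Do trained models use this mechanism?

## References

[1] N. Muça Cirone, C. Salvi. ParallelFlow: Parallelizing linear transformers via flow discretization. arXiv, April 2025.

[2] I. Schlag, K. Irie, J. Schmidhuber. Linear transformers are secretly fast weight programmers. ICML, 2021.

[3] S. Yang, B. Wang, Y. Zhang, Y. Shen, Y. Kim. Parallelizing linear transformers with the delta rule over sequence length. NeurIPS, 2024.

[4] R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.

[5] J. Siems et al. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. 2025.

[6] C. S. Ballantine. Products of positive definite matrices II. Pacific J. Math. 24, 1968; and III, J. Algebra 10, 1968.

[7] M. Abdelgalil, T. T. Georgiou. The holonomy of optimal mass transport: the Gaussian-linear case. arXiv:2408.14707.

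[8] M. Abdelgalil, T. T. Georgiou. On the factorization of matrices into products of positive definite ones. arXiv:2507.12560.

[9] V. N. Berestovskii, I. A. Zubareva. Sub-Lorentzian geodesics on $GL^+(2,\mathbb C)$ with the generating space of Hermitian matrices in the Lie algebra $\mathfrak{gl}^+(2,\mathbb C)$. arXiv:2310.08905.

[10] W. Swartworth, D. Needell, R. Ward, M. Kong, H. Jeong. Nearly optimal bounds for cyclic forgetting. NeurIPS, 2023.

[11] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math. 34, 1970.

[12] R. Mathias. The Hadamard operator norm of a circulant and applications. SIAM J. Matrix Anal. Appl. 14, 1993.

[13] I. Gohberg, M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space.* AMS, 1970.

[14] P. Oswald, W. Zhou. Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. Linear Algebra Appl. 478, 2015.

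[15] J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. Neurocomputing, 2024.

[16] A. Agrachev, Yu. Sachkov. *Control Theory from the Geometric Viewpoint.* Springer, 2004.

[17] M. S. Brodskii. Unitary operator colligations and their characteristic functions. Russian Math. Surveys 33, 1978.

[18] T. Kato. *Perturbation Theory for Linear Operators.* Springer, 1966.

## Appendix A: Theoretical Proofs

### A.1 Basic properties of flows

*Proof of Proposition 2.1.* Since $\frac{d}{dt}P_tP_t^*=-2P_tH_tP_t^*\preceq0$, flows are contractions. For $s\le t$ the matrix $P_s^{-1}P_t$ is a flow, so $\|P_s^{-1}\|\le\|P_t^{-1}\|$. Liouville's formula gives $\int\operatorname{tr}H_t\,dt=-\log\det P\le d\,\gamma(P)$.

For part 2, change time so that $\operatorname{tr}H_t\le1+\gamma d$. Any sequence of such drivers has a subsequence that converges weak-$*$ in $L^\infty$ and whose trajectories converge uniformly. The limits satisfy $H_t\succeq0$ and $P_t=I-\int_0^tP_sH_s\,ds$. The bound on the smallest singular value passes to the limit.

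For part 3, append the factor $T=e^{-\gamma}|P|^{-1}$, which satisfies $0\prec T\preceq I$, and rescale time. ∎

### A.2 The rotation law

*Proof of Theorem 3.1, parts 1 and 3.* Fix $\theta\in(0,\pi)$ such that some flow has rotation at least $\theta$. By compactness, one complex flow with this property has the least forgetting $\gamma$. We have $\gamma>0$, because $\gamma=0$ forces $H=0$.

Stop this flow when its rotation first equals $\theta$, and prolong it by Proposition 2.1(3). Conjugating $H$ entrywise if necessary, we obtain a driver and a unit vector $x$ with

$$P=e^{-\gamma}O,\qquad Ox=e^{i\theta}x .$$

We show that $F_d(\gamma,\theta)\ge\pi/2$.

**Step 1: the multiplier.** This step is the maximum principle with its usual conservation law [16]. We derive the version we need.

For integrable $\tilde H\succeq0$, the flow of $(1-\epsilon)H+\epsilon\tilde H$ is

$$P^\epsilon=(I+\epsilon E+o(\epsilon))P,\qquad E=-\int_0^1P_t(\tilde H_t-H_t)P_t^{-1}\,dt .$$

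Its polar factor is $O^\epsilon=(I+i\epsilon\operatorname{Im}E+o(\epsilon))O$. Therefore

$$\gamma(P^\epsilon)=\gamma-\epsilon\,\lambda_{\min}(\operatorname{Re}E)+o(\epsilon),$$

$$\cos\theta(P^\epsilon)\le\operatorname{Re}x^*O^\epsilon x=\cos\theta-\epsilon\sin\theta\;x^*(\operatorname{Im}E)x+o(\epsilon).$$

The matrices $E$ form a convex set containing $0$. By minimality of $\gamma$, this set misses the open convex cone

$$\{E:\operatorname{Re}E\succ0,\ x^*(\operatorname{Im}E)x>0\}.$$

So some nonzero real linear functional is nonpositive on the set and nonnegative on the cone. The second property forces it to be

$$E\mapsto\operatorname{Re}\operatorname{tr}(ME),\qquad M=Y-i\mu\,xx^*,\quad Y\succeq0,\quad\mu\ge0 .$$

Put $M_t=P_t^{-1}MP_t$ and $Y_t=\operatorname{Re}M_t$. The first property says that $\int\operatorname{tr}(Y_t\tilde H_t)\,dt\ge\int\operatorname{tr}(Y_tH_t)\,dt$ for all $\tilde H\succeq0$. Scaling $\tilde H$ up gives $Y_t\succeq0$. Taking $\tilde H=0$ then gives $Y_tH_t=H_tY_t=0$ almost everywhere.

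It follows that $\dot M_t=[H_t,M_t]=i[H_t,\operatorname{Im}M_t]$ is Hermitian, so $\operatorname{Im}M_t$ is constant. If $\mu=0$, then $M_t=Y\ne0$ is constant and $H_tY=0$. This gives $PY=Y$, contradicting $\|P\|=e^{-\gamma}<1$. We may therefore take $\mu=1$:

$$M_t=Y_t-ixx^*,\qquad Y_t\succeq0,\qquad H_tY_t=0\ \text{ a.e.} \tag{2}$$

**Step 2: the spectrum of $M$.** Let $a_t=x^*P_t^{-1}$, $\eta_t=x^*H_tx$ and $\tau=\int_0^1\eta_t\,dt$. By (2),

$$\dot a_tM=x^*H_tM_tP_t^{-1}=-i\eta_ta_t,\qquad a_0=x^*,\qquad a_1=e^{\gamma-i\theta}x^* .$$

Let $N$ be the restriction of $M$ to the sum $\mathcal N$ of its generalized eigenspaces with non-real eigenvalues. This space is nonzero because $\operatorname{Im}\operatorname{tr}M=-1$. On $\mathcal N$ the equation reads $\dot a_t=-i\eta_ta_tN^{-1}$, so

$$x^*\big(e^{-i\tau N^{-1}}-e^{\gamma-i\theta}I\big)v=0\qquad(v\in\mathcal N).$$

An eigenvector of $M$ orthogonal to $x$ is an eigenvector of $Y$, so its eigenvalue is real. Hence no nonzero $N$-invariant subspace is orthogonal to $x$. The range of the operator in parentheses is $N$-invariant and orthogonal to $x$, so

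$$e^{-i\tau N^{-1}}=e^{\gamma-i\theta}I .$$

Thus $\tau>0$ and $N$ is diagonalizable. Its eigenspaces are one-dimensional, since a larger one would meet $x^\perp$. The non-real eigenvalues of $M$ are therefore simple, and equal to

$$z_j=\frac{\tau}{\theta+2\pi n_j+i\gamma}$$

for at most $d$ distinct integers $n_j$. All eigenvalues of $M$ have nonnegative real part, because $Y\succeq0$. So $n_j\ge0$.

**Step 3: the phase of the determinant.** Since $\tau>0$, there is a time $t$ with $\eta_t>0$ and $Y_tH_t=0$. The vector $H_tx$ lies in $\ker Y_t$ and is not orthogonal to $x$. Hence $x^*(Y_t+s)^{-1}x\to+\infty$ as $s\downarrow0$. Now

$$\det(M+s)=\det(M_t+s)=\det(Y_t+s)\,\big(1-i\,x^*(Y_t+s)^{-1}x\big),$$

so $\det(M+s)/|\det(M+s)|\to-i$. The real eigenvalues of $M$ are nonnegative and contribute no phase. Thus $\prod_jz_j/|z_j|=-i$, that is,

$$\sum_j\arctan\frac{\gamma}{\theta+2\pi n_j}\equiv\frac\pi2\pmod{2\pi}.$$

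This sum is positive, so it is at least $\pi/2$. The $n_j$ are distinct and nonnegative, so it is at most $F_d(\gamma,\theta)$.

**Conclusion.** If $P'$ is any flow with $\theta(P')>0$, we have shown that $F_d(\gamma(P'),\theta)\ge\pi/2$ for all $0<\theta<\theta(P')$. Letting $\theta\uparrow\theta(P')$ proves part 1.

A driver as in part 3 is a minimizer, by part 1. Prolong it without stopping it, and apply Steps 1 to 3. Equality forces $\{n_j\}=\{0,\dots,d-1\}$, so $M_t$ has no real eigenvalue. Then $\ker Y_t\cap x^\perp=\{0\}$, so $\dim\ker Y_t\le1$. By (2), $\operatorname{rank}H_t\le1$ almost everywhere. ∎

### A.3 Rotating keys

Put $\lambda_j=\pi(d-1-2j)$ for $0\le j<d$. This set is symmetric about $0$, and

$$e^{i\lambda_j}=(-1)^{d-1},\qquad\lambda_0-\lambda_j=2\pi j .$$

Both constructions use the standard normalization of a stable matrix by its observability Gramian.

*Proof of Theorem 3.1, part 2.* Take a real matrix $\Lambda$ with the simple eigenvalues $-\gamma+i\lambda_j$, and a real vector $w$ orthogonal to none of its eigenvectors. Then

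$$\Sigma=2\int_0^\infty e^{t\Lambda^\top}ww^\top e^{t\Lambda}\,dt$$

is positive definite and satisfies $\Lambda^\top\Sigma+\Sigma\Lambda=-2ww^\top$. Hence $Z=\Sigma^{1/2}\Lambda\Sigma^{-1/2}$ equals $\Omega-kk^\top$, with $k=\Sigma^{-1/2}w$ and $\Omega$ real skew-symmetric.

Differentiation shows that $P_t=e^{tZ}e^{-t\Omega}$ solves $\dot P_t=-P_tk_tk_t^\top$. Since $e^Z=(-1)^{d-1}e^{-\gamma}I$, the flow is $e^{-\gamma}O$ with $O=(-1)^{d-1}e^{-\Omega}$.

The determinant is affine along rank-one directions, and $\Omega+kk^\top=-Z^\top$. Therefore

$$2\det(z-\Omega)=\prod_j(z+\gamma-i\lambda_j)+\prod_j(z-\gamma-i\lambda_j).$$

At $z=i(\lambda_0+\theta)$ the right side is $2i^d\operatorname{Re}\prod_j(\theta+2\pi j+i\gamma)$. It vanishes, because this product has argument $F_d(\gamma,\theta)=\pi/2$. So $O$ has the eigenvalue $e^{-i\theta}$. By part 1, its rotation is exactly $\theta$. ∎

*Proof of Proposition 3.2.* Let $r=e^{-\gamma/L}$, $\rho=r^d$ and $\zeta_j=e^{i\lambda_j/L}$. Take a real $\Lambda$ with the simple eigenvalues $r\zeta_j$, choose $w$ as above, and put

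$$\Sigma=\sum_{n\ge0}(\Lambda^\top)^nww^\top\Lambda^n\succ0,\qquad Z=\Sigma^{1/2}\Lambda\Sigma^{-1/2}.$$

Since $\Sigma-\Lambda^\top\Sigma\Lambda=ww^\top$, the matrix $I-Z^\top Z$ is positive semidefinite of rank one. The polar decomposition of $Z$ is thus $Z=QT$, where $T=I-\beta kk^\top$, $\|k\|=1$ and $1-\beta=|\det Z|=\rho$. With $T_\ell=Q^\ell TQ^{-\ell}$,

$$T_1\cdots T_L=Z^LQ^{-L}=e^{-\gamma}(-1)^{d-1}Q^{-L}.$$

We have $T+\rho T^{-1}=(1+\rho)I$. Also $T-T^{-1}$ has rank one, and $QT^{-1}=(Z^\top)^{-1}$ has the eigenvalues $\zeta_j/r$. Hence

$$(1+\rho)\det(z-Q)=\prod_j(z-r\zeta_j)+\prod_j(rz-\zeta_j).$$

Take $z=e^{i(\lambda_0+\theta)/L}$, so that $z=\zeta_je^{2iu_j}$ with $u_j=(\theta+2\pi j)/2L$. With $\kappa=\frac{1-r}{1+r}=\tanh\frac{\gamma}{2L}$,

$$\prod_j\frac{rz-\zeta_j}{z-r\zeta_j}=\prod_j\frac{1+i\kappa\cot u_j}{1-i\kappa\cot u_j}=e^{2iF_{d,L}(\gamma,\theta)}=-1 .$$

So $z$ is an eigenvalue of $Q$, and $e^{-i\theta}$ is an eigenvalue of $(-1)^{d-1}Q^{-L}$. ∎

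### A.4 A triangular model of a chunk

Let $P=T_1\cdots T_L$ be a chunk with $\gamma(P)\le\gamma\le\log3$. The matrix $A=P^*$ has the same forgetting and rotation. We embed it in a unitary matrix by the classical cascade of colligations [17].

With $D_\ell=(I-T_\ell^2)^{1/2}$, consider

$$x_\ell=T_\ell x_{\ell-1}+D_\ell u_\ell,\qquad y_\ell=-D_\ell x_{\ell-1}+T_\ell u_\ell .$$

Each step is unitary, so the map $(x_0,u)\mapsto(x_L,y)$ is a unitary matrix $\begin{pmatrix}A&B\\C&V\end{pmatrix}$. Here $V$ is block lower triangular with diagonal blocks $T_\ell$.

Unitarity gives $C^*C=I-A^*A$ and $CC^*=I-VV^*$. So $\|C\|^2\le2\gamma$, and the polar decomposition of $V$ is

$$V=Ue^{-G},\qquad0\preceq G\preceq\gamma I,\qquad\operatorname{rank}G\le d .$$

**Lemma A.1.** *We have $P-I=-C^*(I+V)^{-1}C$. If all eigenphases of $U$ lie in $[-\phi,\phi]$ with $\phi<\pi$, then*

$$\tan\frac{\theta(P)}2\le\tanh\frac\gamma2\,\tan\frac\phi2 .$$

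*Proof.* Let $K$ be the block column with entries $D_\ell(I+T_\ell)^{-1}$. The input $(x,Kx)$ keeps $x_\ell=x$ for all $\ell$ and has output $(x,-Kx)$. Reading this for the unitary matrix and for its adjoint gives

$$C=-(I+V)K,\qquad B^*=(I+V^*)K,\qquad A^*-I=C^*K .$$

The matrix $I+V$ is invertible by triangularity, and the first claim follows.

Write $A=O|A|$. We have $B^*A=-V^*C$ by unitarity, as well as $V^*=U^*|V^*|$ and $|V^*|C=C|A|$. So $B^*O=-U^*C$, which reads

$$(I+e^{-G}U^*)KO=(U^*+e^{-G})K .$$

Let $Ox=\zeta x$ with $x\ne0$ and $\zeta\ne1$. Then $f=Kx\ne0$, since otherwise every $T_\ell$, and hence $O$, would fix $x$. The last display gives $(\zeta-U^*)f=e^{-G}(I-\zeta U^*)f$. Equivalently,

$$(1-\zeta)(I+U^*)f=(1+\zeta)\tanh(G/2)\,(I-U^*)f .$$

Now use $\|(I+U^*)f\|\ge2\cos\frac\phi2\,\|f\|$ and $\|(I-U^*)f\|\le2\sin\frac\phi2\,\|f\|$. ∎

For a block matrix $X$ define $\mathcal T(X)_{\ell\ell'}=i\operatorname{sgn}(\ell-\ell')X_{\ell\ell'}$. This map preserves Hermitian matrices.

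**Lemma A.2.** *The eigenvalues of $U$ can be written as $e^{i\varphi_j(1)}$, where $\varphi_j(0)=0$ and, for $s\in[0,1]$,*

$$\big|\dot\varphi_j(s)-e_j(s)^*\,\mathcal T(G_s)\,e_j(s)\big|\le\gamma/2 .$$

*Here the $e_j(s)$ form an orthonormal basis and $G_s$ is unitarily equivalent to $G$.*

*Proof.* By block Cholesky factorization, there is a unique block lower triangular $V_s$ with positive definite diagonal blocks and $V_s^*V_s=e^{-2sG}$. It is analytic in $s$. Then $U_s=V_se^{sG}$ is a unitary path from $I$ to $U$.

Put $G_s=U_sGU_s^*$ and $J=\dot U_sU_s^*$. The matrix $J$ is skew-Hermitian, and $J-G_s=\dot V_sV_s^{-1}$ is block lower triangular. So $-iJ$ and $\mathcal T(G_s)$ agree off the block diagonal.

Let $W$, $J'$ and $G'$ be corresponding diagonal blocks of $V_s$, $J$ and $G_s$. Since $\|V_s\|\le1$ and $\|V_s^{-1}\|\le e^\gamma$, we have $e^{-\gamma}I\preceq W\preceq I$. As $\dot W=(J'-G')W$ is Hermitian,

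$$J'W+WJ'=[G',W].$$

Subtracting scalars to center $G'$ and $W$ gives $\|[G',W]\|\le\gamma(1-e^{-\gamma})/2$. From $J'=\int_0^\infty e^{-tW}[G',W]e^{-tW}dt$ we get

$$\|J'\|\le\gamma(e^\gamma-1)/4\le\gamma/2 .$$

Finally, by Rellich's theorem, an analytic family of unitary matrices has analytic eigenvalues $e^{i\varphi_j}$ and analytic orthonormal eigenvectors $e_j$ [18, Chapter II]. Differentiating gives $\dot\varphi_j=e_j^*(-iJ)e_j$. ∎

*Proof of Theorem 3.3.* We use the Fourier bound for the sign multiplier, as in [12]. With $\alpha_j=(2j-1)\pi/L$,

$$i\operatorname{sgn}(n)=\frac1L\sum_{j=1}^L\cot\frac{\alpha_j}2\,e^{in\alpha_j}\qquad(|n|<L).$$

Indeed, both sides vanish at $n=0$. They have the same increments, because $\cot\frac\alpha2\,(e^{i\alpha}-1)=i(e^{i\alpha}+1)$.

So $\mathcal T$ is a linear combination of unitary conjugations, with total weight

$$\frac1L\sum_j\Big|\cot\frac{\alpha_j}2\Big|\le\frac4\pi\sum_{j\le L/2}\frac1{2j-1}\le\frac2\pi(2+\log L).$$

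Since $\mathcal T(I)=0$ and $\|G_s-\frac\gamma2I\|\le\frac\gamma2$, we get $\|\mathcal T(G_s)\|\le\frac\gamma\pi(2+\log L)$. By Lemma A.2, Lemma A.1 applies with $\phi=\frac\gamma\pi(4+\log L)$. It gives

$$\theta(P)\le2\tan\frac{\theta(P)}2\le\gamma\tan\frac\phi2 .\qquad∎$$

### A.5 The phase transition

*Proof of Theorem 3.4.* Note that $\gamma\to0$. For the upper bound in part 1, use (1) when $d\le L$ and Theorem 3.3 when $L<d$.

For the lower bounds, put $m=\lfloor n/2\rfloor$. We apply Proposition 3.2 in dimension $m$ with length $2m$, and pad with identities. Since $\cot u=1/u+\mathcal O(1)$ on $(0,\pi/2]$, the term of index $j\ge1$ in $F_{m,2m}$ equals

$$\frac\gamma{2\pi j}+\mathcal O\Big(\frac\gamma{j^2}+\frac\gamma m\Big),$$

uniformly in $\theta\in(0,\pi]$. The sum of these terms tends to $c/2\pi$.

Let $c<\pi^2$. For fixed $a>0$, including the term $j=0$ gives

$$F_{m,2m}(\gamma,a\gamma)\to\frac\pi2-\arctan a+\frac c{2\pi}.$$

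By the intermediate value theorem, $F_{m,2m}(\gamma,\theta)=\pi/2$ has a root with $\theta/\gamma\to\tan(c/2\pi)$.

Let $c>\pi^2$. Eventually $F_{m,2m}(\gamma,\pi)>\pi/2$, so $F_{m,2m}(\gamma',\pi)=\pi/2$ for some $\gamma'\in(0,\gamma)$. The corresponding chunk has the eigenvalue $-e^{-\gamma'}$. ∎

### A.6 Counting directions

The next estimate is of Gohberg–Krein type [13]. We include a proof for block matrices.

**Lemma A.3.** *Let $\Pi$ be an orthogonal projection of rank $m\ge1$. If $0\preceq X\preceq\gamma I$ and $\operatorname{rank}X\le d$, then*

$$|\operatorname{tr}(\Pi\,\mathcal T(X))|\le\gamma m\Big(1+\frac1\pi\log_+\frac{2d}m\Big).$$

*Proof.* We have $\operatorname{tr}(\Pi\,\mathcal T(X))=-\operatorname{tr}(X\,\mathcal T(\Pi))$. Let $\Xi=\pm\mathcal T(\Pi)$ have eigenvalues $\xi_1\ge\xi_2\ge\cdots$. Then $\operatorname{tr}(X\Xi)\le\gamma\sum_{j\le d}(\xi_j)_+$. The first $m$ terms of this sum total at most $\sqrt m\,\|\Xi\|_F\le m$.

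Fix $t>0$ outside the spectrum of $\Xi$, and let $q$ eigenvalues exceed $t$. For $s\in[0,1]$,

$$\det(t-\Xi-is\Pi)=\det(t-\Xi)\prod_{a=1}^m(1-is\nu_a),$$

where the $\nu_a\in\mathbb R$ are the eigenvalues of the compression of $(t-\Xi)^{-1}$ to the range of $\Pi$. The eigenvalues of $t-\Xi-is\Pi$ are thus nonzero, and they lie in the closed lower half-plane. The sum of their arguments, taken in $[-\pi,0]$, is continuous in $s$. By the displayed formula it changes by at most $m\pi/2$.

At $s=0$ this sum is $-\pi q$. The matrix $\Xi+i\Pi$ is block triangular with diagonal blocks $i\Pi_{\ell\ell}$. Its eigenvalues are therefore $i\mu_a$, with $\mu_a\ge0$ and $\sum\mu_a=m$. So at $s=1$ the sum is $-\sum\arctan(\mu_a/t)\ge-m/t$.

Hence $\pi q\le m/t+m\pi/2$. This gives $\xi_j\le\frac m{\pi(j-m/2)}$ for $j>m$. Summing over $m<j\le d$ completes the proof. ∎

*Proof of Theorem 3.5.* Put $b=\frac\pi2+\frac\pi\varepsilon$, $a=\pi-b\gamma$ and $C_\varepsilon=4e^{\pi b+3\pi/2}$. First let $P$ be a chunk with $\gamma(P)\le\gamma\le\log3$. If $a\le3\gamma/2$, the claimed bound exceeds $d$. So assume $a>3\gamma/2$.

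Suppose that $m\ge1$ of the phases $\varphi_j(1)$ are at least $a$. Sum Lemma A.2 over them, apply Lemma A.3 to the projection onto the corresponding $e_j(s)$, and integrate in $s$. This gives

$$a\le\gamma\Big(\frac32+\frac1\pi\log_+\frac{2d}m\Big),\qquad\text{so}\qquad m\le\tfrac12C_\varepsilon\,d\,e^{-\pi^2/\gamma}.$$

The same bound holds for the phases that are at most $-a$. For $y$ in the span of the remaining eigenvectors of $U$, the estimate $\|V-U\|\le\gamma$ gives

$$\|(I+V)y\|\ge\Big(2\sin\frac{b\gamma}2-\gamma\Big)\|y\|\ge\Big(\frac{2b}\pi-1\Big)\gamma\|y\|=\frac{2\gamma}\varepsilon\|y\| .$$

Thus at most $C_\varepsilon\,d\,e^{-\pi^2/\gamma}$ singular values of $(I+V)^{-1}$ exceed $\varepsilon/2\gamma$. Lemma A.1 and $\|C\|^2\le2\gamma$ give the claim for chunks.

A general flow is a limit of chunks, by approximating $H$ in $L^1$ with positive semidefinite step functions. Apply the bound with $\gamma'\in(\gamma,\log3)$, pass to the limit, and let $\gamma'\downarrow\gamma$.

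For the converse let $n=\lfloor e^{\pi^2/\gamma}\rfloor$, so that $2n+1\ge\frac32e^{\pi^2/\gamma}$. Since $\arctan u\ge u-u^3/3$,

$$F_n(\gamma,\pi)\ge\frac\gamma{2\pi}\log(2n+1)-\frac{\gamma^3}{2\pi^3}>\frac\pi2 .$$

Hence $\gamma_n<\gamma$. Run the half-turn driver of Theorem 3.1(2) successively on $\lfloor d/n\rfloor$ orthogonal subspaces of dimension $n$. Each contributes an eigenvector with eigenvalue $-e^{-\gamma_n}$. ∎

### A.7 The Lévy area

*Proof of Corollary 3.6.* Let $\Gamma=\int_0^1H_t\,dt$. The flow of $\epsilon H$ is

$$I-\epsilon\Gamma+\epsilon^2\big(\tfrac12\Gamma^2+\mathcal A\big)+\mathcal O(\epsilon^3)=e^{\epsilon^2\mathcal A}e^{-\epsilon\Gamma}+\mathcal O(\epsilon^3),$$

uniformly for bounded $\operatorname{tr}\Gamma$. Since $\mathcal A$ is skew-Hermitian, this flow has rotation $\epsilon^2\|\mathcal A\|+\mathcal O(\epsilon^3)$ and forgetting $\epsilon\|\Gamma\|+\mathcal O(\epsilon^3)$. Letting $\epsilon\to0$ in (1) gives the inequality.

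For optimality, write the driver of Theorem 3.1(2) with forgetting $\epsilon$ as $\epsilon H^\epsilon$. Then $\operatorname{tr}\Gamma^\epsilon=d$, so the expansion applies uniformly. The equation $F_d(\epsilon,\theta)=\pi/2$ gives $\theta/\epsilon^2\to h_{d-1}/2\pi$. Therefore $\|\Gamma^\epsilon\|\to1$ and $\|\mathcal A^\epsilon\|\to h_{d-1}/2\pi$. ∎
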